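\documentclass[a4paper,10pt]{article}
\usepackage[margin=2.5cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[numbers,round,sort&compress]{natbib}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newcommand{\E}{\mathbb E}
\newcommand{\R}{\mathbb R}
\newcommand{\cE}{\mathcal E}
\newcommand{\cK}{\mathcal K}
\newcommand{\T}{\mathsf T}

\begin{document}

\title{\Large\bf Private observation noise can leave two agents without an approximate stationary equilibrium at any history length}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\noindent\textbf{Abstract.}
Learning agents that cannot see the state of the world are commonly given a history of recent observations, in the expectation that a long history is almost as good as a perfect memory. We show that this expectation can fail for two interacting agents, even when observations are independent over time and unaffected by actions. For almost every joint law of two finite private observations, we construct a finite partially observable stochastic game and an $\varepsilon>0$ such that every pair of stationary policies leaves one agent more than $\varepsilon$ short of a best response. These policies may use private randomness and all of the agent's own past observations, but not its rewards, the other agent's actions or a shared clock. For binary observations of which at least one is biased, we obtain an exact criterion within a class of games with delayed rewards: finite histories always support approximate equilibria if and only if the observations are independent or determine each other. The failure also occurs under informative symmetric noise on $Q$ equally likely states whenever $Q$ is not a prime power. In the constructed games no learning dynamics over such policies can approach equilibrium, and a small cost of memory leaves no pair of history lengths stable.

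\section{Introduction}

An animal or a machine that perceives only part of its surroundings can make up for much of the loss by remembering. One noisy glimpse says little, whereas a record of many may say nearly everything that matters. But the surroundings usually contain other agents, who also remember, and each of them may become harder to predict as its record grows. How much memory is enough when everybody has some?

\citet{BM} derived deterministic learning dynamics for agents that treat an observation, or a fixed history of observations and actions, as the state. Every joint policy is evaluated in its stationary distribution. In their single-agent examples, one additional remembered item recovers much of the lost reward. In their games, observational noise changes which outcomes are learned. They leave a general understanding of these effects open. A basic part of that problem is whether the limitations of such agents disappear as their histories grow.

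For a single agent they do, provided that the Bayesian filter forgets its prior \citep{KY}. Recent work carries finite-history approximations over to games, for decoupled dynamics \citep{JK} and under assumptions on how common and private information evolve \citep{SM}. However, a forgetful environment does not make the other agent forgetful. The resulting regress, in which agents forecast each other's forecasts, is well known in economics \citep{Townsend}. That an exact equilibrium may need infinite memory is unsurprising. For learning, the question is whether the regress can always be cut off at a small loss.

In this work, we show that it cannot. We study two agents whose observations are drawn afresh at every step and whose rewards arrive with a fixed delay. An agent's policy does not see its rewards or the other's actions, and there is no shared clock. If the observations are independent, or contain a common random component, finite histories support approximate equilibria in every such game. Between these extremes, for almost every observation law, some game has no approximate stationary equilibrium, even with infinite memory. Arbitrarily weak noise on a biased coin is enough. The game and the size of the gap depend on the observation law.

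The closest earlier results concern Bayesian games on specially constructed uncountable type spaces. \citet{Simon} found one without a measurable equilibrium. \citet{Hellman} found a two-player game without measurable strategies that are approximately optimal at every type. \citet{ST} excluded approximate equilibria in the average sense, with three players. Here we exclude them in the average sense with two agents, in a finite game, on an information structure that is given in advance and generic.

Our construction borrows several ideas. Maps without approximate fixed points on an infinite fan of triangles come from \citet{LS}. The device of moving forward along a path and backward beside it comes from \citet{HPV}. Fixed-point problems have been encoded in games through imitation \citep{MT} and through circuits of gates \citep{DGP}. The convergence of iterated expectations to the prior mean is due to \citet{Samet}. What we add is that the slowest transient of these iterated expectations lets two agents carry out nonlinear operations on each lag of a policy separately, uniformly over all lags.

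\section{Background}

\subsection{Partially observable games with delayed rewards}

\paragraph{Definition.}
Let $(X_t,Y_t)$, $t\in\mathbb Z$, be independent pairs with a common law $\pi$. Both alphabets are finite with at least two symbols, and every symbol has positive probability. At time $t$, agent 1 observes $X_t$, agent 2 observes $Y_t$, and each agent $i$ chooses an action $a^i_t$ from a finite set. In a \emph{game with delay $L$}, this action earns
\begin{equation}
r^i_t=R^i\bigl(a^i_t;\,(a^{-i}_s,X_s,Y_s)_{|s-t|\le L}\bigr)\in[0,1],
\label{eq:reward}
\end{equation}
paid at time $t+L$. Here $-i$ denotes the other agent. Throughout, a \emph{game} means a game of this form.

This is a finite partially observable stochastic game. Its state consists of the last $2L+1$ observation pairs and the last $2L$ joint actions, and is overwritten completely within $2L+1$ steps. The uncertain social dilemma of Ref.~\citep{BM} is an example with $L=0$, once its rewards are rescaled and averaged over the hidden state.

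\paragraph{Policies.}
A \emph{stationary policy} of agent 1 has the form
\[
a^1_t=f^1(X_t,X_{t-1},\dots;U^1_t),
\]
where $f^1$ is measurable and $U^1$ is any stationary process of private randomness. The definition for agent 2 is analogous. The processes $U^1$, $U^2$ and $(X,Y)$ are mutually independent. This allows infinite memory, a private clock with a random phase, and a policy drawn once from a population.

\paragraph{Histories.}
An \emph{$h$-history policy} draws each action afresh from a distribution that depends on the agent's last $h\ge1$ observations.

Policies that also use the agent's own last $h$ actions are stationary too, provided that every action always has positive probability, as under a Boltzmann rule. To see this, generate the actions from independent uniform random numbers, so that a number below the smallest action probability always selects the first action. After $h$ such numbers in a row, the action history is known. Such runs occur arbitrarily far in the past. In the stationary regime, the current action is therefore a fixed function of the past observations and random numbers.

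\paragraph{Regret.}
Fix two stationary policies. Let $\bar R^i(a)$ be the expectation of Eq.~\ref{eq:reward} at $t=0$, with $a^i_0$ replaced by $a$, given all observations of agent $i$ up to time $0$. Given these observations, $a^i_0$ is independent of the other arguments of $R^i$. Thus the average reward is $\E\bar R^i(a^i_0)$, and the largest gain from changing policy is the \emph{regret}
\[
\E\bigl[\max_a\bar R^i(a)-\bar R^i(a^i_0)\bigr].
\]
The policies form an \emph{$\varepsilon$-equilibrium} if both regrets are at most $\varepsilon$.

By martingale convergence, finite-history policies realize this gain up to an arbitrarily small error. If the other agent uses an $h$-history policy, then $\bar R^i$ depends only on the last $h+L$ observations, so an $(h+L)$-history policy realizes it exactly.

\subsection{Maximal correlation}

We give functions of $X$ the inner product $\E[v(X)w(X)]$. The operator
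\[
\T_1v=\E\bigl[\,\E[v(X)\mid Y]\bigm|X\bigr]
\]
returns what agent 1 expects agent 2 to expect. It is self-adjoint and positive semidefinite, and it fixes the constants. Let $\rho^2$ be its largest eigenvalue on the functions of mean zero, and let $\cE$ be the corresponding eigenspace within those functions.

The number $\rho\in[0,1]$ is the \emph{maximal correlation} of the observations \citep{Witsenhausen}. It is $0$ exactly when they are independent. It is $1$ exactly when some nonconstant function of $X$ is almost surely a function of $Y$.

\section{Derivation}

In this section we prove the following two statements.

\begin{theorem}\label{thm:no}
Let $0<\rho<1$, and suppose that one of the following holds.
\begin{itemize}
\item[(a)] The space $\cE$ is spanned by one unit vector $\xi$, and $\E\,\xi(X)^3\ne0$.
\item[(b)] The observation $X$ is uniform on $Q$ symbols, $Q$ is not a prime power, and $\cE$ contains all functions of mean zero.
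\end{itemize}
Then there are $\varepsilon>0$ and a game with delay $3$ that has no $\varepsilon$-equilibrium in stationary policies.
\end{theorem}

\begin{theorem}\label{thm:yes}
Let $\rho\in\{0,1\}$. For every game and every $\varepsilon>0$, there is an $\varepsilon$-equilibrium in $h$-history policies for some $h$.
\end{theorem}

For Theorem~\ref{thm:no}, we first show that approximate equilibria can be made to solve certain systems of equations (Sec.~\ref{sec:beliefs}). We then build a map without approximate fixed points (Secs.~\ref{sec:pulses} and \ref{sec:encoding}) and express its fixed-point equation as such a system (Secs.~\ref{sec:products} and \ref{sec:feedback}).

\subsection{Beliefs}\label{sec:beliefs}

By a \emph{process} we mean a square-integrable sequence $W_t=W(X_t,X_{t-1},\dots;U_t)$, where $U$ is stationary and independent of the observations. Processes considered together use the same $U$. We write $\|W\|$ for the $L^2$ norm of $W_0$. A square-summable sequence $a=(a_k)_{k\ge0}$ in $\cE$ defines the \emph{linear process}
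\[
\ell[a]_t=\sum_{k\ge0}a_k(X_{t-k}),\qquad \|\ell[a]\|=\|a\|_2 .
\]
Let $(\Pi_0W)_t=\E W_t$, and let $(\Pi_1W)_t$ be the orthogonal projection of $W_t$ onto the space of all $\ell[a]_t$. We use the same definitions when $W_t$ also depends on neighboring times, including future ones.

A \emph{circuit} has real variables $g=(g^1,\dots,g^n)$ and one \emph{gate} $(e_j,H_j)$ for each variable. Here $e_j\in\{0,1\}$, and $H_{j,t}$ is a fixed bounded measurable function of $(g_s,X_s)_{|s-t|\le3}$. Cyclic dependence is allowed. An \emph{$\epsilon$-solution} is an $\R^n$-valued process $g$ with
\[
\|g^j-\Pi_{e_j}H_j\|\le\epsilon\qquad\text{for all }j .
\]

\begin{lemma}\label{lem:game}
Let $0<\rho<1$. For every circuit and every $\epsilon>0$, there are a game with delay $3$ and an $\varepsilon>0$ such that every stationary $\varepsilon$-equilibrium yields an $\epsilon$-solution.
\end{lemma}

\begin{proof}
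On square-integrable functions of $X_{\le t}$, let $\T W=\E[\E[W\mid Y_{\le t}]\mid X_{\le t}]$. Finite products of eigenfunctions of $\T_1$, evaluated at distinct times, form an orthogonal eigenbasis of $\T$, and their eigenvalues multiply. Hence $\T$ has eigenvalue $1$ on the constants and $\rho^2$ on the range of $\Pi_1$. On the orthogonal complement of these two spaces, its norm is at most the larger of $\rho^4$ and the next eigenvalue of $\T_1$, and so is less than $\rho^2$. It follows that
\begin{equation}
\T^N\to\Pi_0,\qquad \frac{\T^N-\T^{N+1}}{\rho^{2N}(1-\rho^2)}\to\Pi_1
\label{eq:limits}
\end{equation}
in operator norm. Let $b>0$ bound all $|H_j|$, and fix $N$ so that both errors in Eq.~\ref{eq:limits} are at most $\epsilon/(2b)$.

Agent 1 chooses an array $(A^{j,l})$ and agent 2 an array $(B^{j,l})$, with $1\le j\le n$ and $1\le l\le N+1$. The entries lie in a finite $\eta$-dense subset of $[-b,b]$. From agent 1's action we read off
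\[
g^j_t=A^{j,N}_t\quad\text{if }e_j=0,\qquad
g^j_t=\frac{A^{j,N}_t-A^{j,N+1}_t}{\rho^{2N}(1-\rho^2)}\quad\text{if }e_j=1 .
\]
Put $A^{j,0}_t=H_{j,t}$. The agents are paid for forecasting each other:
\[
r^1_t=-\sum_{j,l}\bigl(A^{j,l}_t-B^{j,l}_t\bigr)^2,\qquad
r^2_t=-\sum_{j,l}\bigl(B^{j,l}_t-A^{j,l-1}_t\bigr)^2 .
\]
Up to an affine rescaling, which only rescales the regrets, these rewards have the form of Eq.~\ref{eq:reward} with $L=3$.

Let $\hat a^i$ be the conditional mean of the array that agent $i$ forecasts, given its observations so far. Then $\bar R^i(a)=-|a-\hat a^i|^2$ up to a term that does not depend on $a$. The regret is therefore at least $\E|a^i_0-\hat a^i|^2-n(N+1)\eta^2$. If both regrets are at most $\eta^2$, every entry of either action is within $\eta'=\eta\sqrt{n(N+1)+1}$ in $L^2$ of the corresponding conditional mean.

Given $X_{\le t}$, the variable $H_{j,t}$ is independent of $Y_{\le t}$. With $\bar H_j=\E[H_{j,t}\mid X_{\le t}]$, this gives $\E[H_{j,t}\mid Y_{\le t}]=\E[\bar H_j\mid Y_{\le t}]$. Since conditional expectations are contractions, induction on $l$ yields
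\[
\|A^{j,l}-\T^l\bar H_j\|\le2l\eta'\qquad(1\le l\le N+1).
\]
Finally, $\Pi_e\bar H_j=\Pi_eH_j$ for $e=0,1$, so
\[
\|g^j-\Pi_{e_j}H_j\|\le\frac\epsilon2+\frac{4(N+1)\eta'}{\rho^{2N}(1-\rho^2)} .
\]
This is at most $\epsilon$ for small $\eta$.
\end{proof}

\subsection{Pulses}\label{sec:pulses}

We next describe a demand on memory that cannot be met. Informally, a pulse represents attention to an observation of a particular age. A strong pulse must move further into the past. A weak pulse must move toward the present, where it is restored to full strength.

Consider a graph consisting of one ray, with sites $0,1,2,\dots$, and finitely many lines, each a copy of $\mathbb Z$. Site $0$ of the ray is the \emph{root} $*$, with unit vector $e_*$. Case (a) of Theorem~\ref{thm:no} needs only the ray.

For a real position $p$ on a component, let $P(p)$ put the weight $(1-|u-p|)_+$ on each site $u$ of that component. For $p<0$ on the ray, set $P(p)=e_*$ instead. A \emph{pulse} is a vector $y=rP(p)$ of mass $r\ge0$, with $p\ge0$ on the ray. Equivalently, it is a nonnegative vector supported within a pair of adjacent sites. Let $\cK$ be the set of pulses of mass at most $1$.

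Write $[z]=\min(1,\max(0,z))$, and set
\[
\psi(r)=[4r-1],\qquad \sigma(r)=2\,[4r-2]-1 .
\]
For a pulse $y=rP(p)$, define
\begin{equation}
\Phi(y)=\psi(r)\,P\bigl(p+\sigma(r)\bigr)+\bigl(1-\psi(r)\bigr)\bigl[\,[1-4r]+4y_*\bigr]\,e_* .
\label{eq:Phi}
\end{equation}

\begin{lemma}\label{lem:pulse}
The map $\Phi$ sends every pulse into $\cK$, and $\|\Phi(y)-y\|_1>1/26$ for all $y\in\cK$.
\end{lemma}

\begin{proof}
The mass of $\Phi(y)$ is at most $1$. If both terms of Eq.~\ref{eq:Phi} are nonzero, then $1/4<r<1/2$ and $y_*>0$. In that case $\sigma(r)=-1$ and $p<1$ lies on the ray, so both terms are multiples of $e_*$. Hence $\Phi(y)\in\cK$.

Now let $y\in\cK$ and $d=\|\Phi(y)-y\|_1$. If $1/2\le r<3/4$, then $\Phi(y)$ has mass $1$, so $d\ge1/4$. If $r\ge3/4$, then $\Phi(y)=P(p+1)$. Since $\|P(p+1)-P(p)\|_1\ge1$, we get $d\ge3/4$.

If $r<1/2$, then $\sigma(r)=-1$ and $\psi(r)\le2r$. Thus $\Phi(y)_u\le2y_{u+1}$ at every site $u\ne*$, and
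\[
y_u\le2y_{u+1}+|\Phi(y)_u-y_u| .
\]
Apply this to the higher site of the support of $y$ and then to the lower one, omitting the root. It shows that $y$ has mass at most $3d$ away from the root. Hence $y_*\ge r-3d$, and Eq.~\ref{eq:Phi} shows that $\Phi(y)$ has mass at least $1-12d$. That mass is also at most $r+d<1/2+d$. Therefore $d>1/26$.
\end{proof}

Away from the root, $\Phi$ is a local rule. On the closed set $\{rP(p):r\ge0,\ |p|\le2\}\subset\R^{\{-2,\dots,2\}}$, with $P$ taken on a line, the function
\[
\varphi(rP(p))=\psi(r)\bigl(1-|p+\sigma(r)|\bigr)_+
\]
is continuous and vanishes at $0$. Extend it continuously to $\R^5$. Then every pulse satisfies
\begin{equation}
\Phi(y)_u=\varphi(y_{u-2},\dots,y_{u+2})+\mathbf 1_{u=*}\,w(r,y_*),
\label{eq:local}
\end{equation}
where entries before the root are zero and
\[
w(r,y_*)=\psi(r)\bigl(y_*/r-1-\sigma(r)\bigr)_++\bigl(1-\psi(r)\bigr)\bigl[\,[1-4r]+4y_*\bigr].
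\]
Indeed, if $|p-u|\le2$, the five sites contain the whole pulse. Otherwise they see at most a weight on one outermost site, and then both $\varphi$ and the shifted pulse vanish at $u$. The first term of $w$ returns to the root the mass that would leave the ray. We read it as zero for $r\le1/4$, so $w$ is continuous on $\R^2$.

\subsection{Encoding}\label{sec:encoding}

We now store pulses in the coefficients of linear processes. Let $G$ be the trivial group in case (a) and the group of all permutations of the $Q$ symbols in case (b). It acts orthogonally on $\cE$ and on its powers. For a square-summable sequence $x=(x_k)_{k\ge0}$ in $\cE^m$, put
\[
v_k=(x_{k-2},\dots,x_{k+2})\in\cE^{5m},\qquad x_{-1}=x_{-2}=0 .
\]

\begin{lemma}\label{lem:map}
In cases (a) and (b) there are $m$, $M$, $\epsilon_0>0$ and a map $F$ on the square-summable sequences in $\cE^m$ such that, for all $x$:
\begin{itemize}
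\item[(i)] $\ell[F(x)]$ takes values in $[-M,M]^m$;
\item[(ii)] $\|F(x)-x\|_2>\epsilon_0$;
\item[(iii)] $F(x)_k=\kappa(\theta)\Psi(v_k)+b_k(\theta)$, where $\theta=\bigl(x_0,\dots,x_3,\sum_{k\ge0}\Theta(v_k)\bigr)$.
\end{itemize}
The functions in (iii) are continuous, $\kappa$ is scalar, and $b_k=0$ for $k\ge2$. The map $\Psi:\cE^{5m}\to\cE^m$ is $G$-equivariant, the map $\Theta:\cE^{5m}\to\R^4$ is $G$-invariant, and both vanish near $0$.
\end{lemma}

\begin{proof}
\emph{Labels.} We call the $m$ factors of $\cE^m$ channels. We choose a finite $G$-invariant set $\Lambda$ of unit vectors, called labels, each supported in a single channel. Every channel has a sign, which its labels inherit, and the signs of all labels must sum to $1$.

In case (a), take one positive channel and $\Lambda=\{\xi\}$.

In case (b), the numbers $\binom Qj$ with $0<j<Q$ have greatest common divisor $1$. Indeed, a common prime factor $q$ must divide $Q$. If $q^a$ is the largest power of $q$ dividing $Q$, then $q^a<Q$, and $q$ does not divide $\binom Q{q^a}$ by Lucas' theorem. (This fact plays a similar role in Ref.~\citep{BZ}.) We may thus write $1=\sum_{i=1}^ms_i\binom Q{j_i}$ with $s_i=\pm1$ and $0<j_i<Q$, allowing repetitions. Give channel $i$ the sign $s_i$. Its labels are the centered and normalized indicators of all sets of $j_i$ symbols.

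\emph{Sites.} The sites are the pairs $(k,\lambda)$ with $k\ge0$ and $\lambda\in\Lambda$. Match every negative label $\lambda^-$ with a distinct positive label $\lambda^+$, and form the line
\[
\dots,(1,\lambda^-),(0,\lambda^-),(0,\lambda^+),(1,\lambda^+),\dots
\]
One positive label is left over, and its sites form the ray. Encode a pulse $y$ by $\mathrm{Enc}(y)_k=\sum_\lambda y_{k,\lambda}\lambda$.

To decode, let $\zeta\in[0,1)$ be an upper bound on the inner products of distinct labels. If $\lambda$ lies in channel $i$, and $x_k^i$ is that channel of $x_k$, set
\[
z_{k,\lambda}(x)=\frac{\bigl(\langle x_k,\lambda\rangle-\zeta|x^i_k|\bigr)_+}{1-\zeta}.
\]
This has Lipschitz constant at most $2/(1-\zeta)$. Adjacent sites differ in lag or in channel, so $z(\mathrm{Enc}(y))=y$ for every pulse $y$.

\emph{The map.} Let $\delta=1/100$. For arbitrary $x$, put
\[
y_u=(z_u-\delta)_+,\qquad n_u=[2z_u/\delta-1],\qquad D=\sum_{\{u,u'\}}n_un_{u'},
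\]
where the sum runs over pairs of distinct, nonadjacent sites. Only finitely many $n_u$ are nonzero, and $n_u=1$ wherever $y_u>0$. If $D<1$, then $y$ is therefore a pulse, and we set $y'=(1-D)\Phi(y)$. Otherwise we set $y'=0$. Define $F(x)=\mathrm{Enc}(y')$. Since $y'\in\cK$, property (i) holds with $M$ the largest absolute value taken by a label.

For (ii), let $\epsilon_0=\delta(1-\zeta)/4$ and suppose $\|F(x)-x\|_2\le\epsilon_0$. Then $|z_u-y'_u|\le\delta/2$ at all sites. Thus $n_u=0$ outside the support of $y'$, which gives $D=0$ and $y'=\Phi(y)$. Moreover, $0\le y'_u-y_u\le3\delta/2$, and the difference vanishes outside two sites. Hence $y\in\cK$ and $\|\Phi(y)-y\|_1\le3\delta<1/26$, contradicting Lemma~\ref{lem:pulse}.

For (iii), let $s(\lambda)$ be the sign of $\lambda$ and define
\begin{align*}
\Psi(v_k)&=\sum_\lambda\varphi\bigl((y_{k+s(\lambda)j,\lambda})_{j=-2,\dots,2}\bigr)\,\lambda,\\
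\Theta(v_k)&=\sum_\lambda\bigl(y_{k,\lambda},\ n_{k,\lambda},\ n_{k,\lambda}^2,\ n_{k,\lambda}n_{k+1,\lambda}\bigr).
\end{align*}
These are fixed continuous functions of $v_k$ that vanish near $0$. They have the stated symmetries because $G$ permutes the labels within each channel.

The mass $r=\sum_uy_u$, the root weight $y_*$ and
\[
D=\tfrac12\Bigl(\sum_un_u\Bigr)^2-\tfrac12\sum_un_u^2-\sum_un_un_{u+1}
\]
are continuous functions of $\theta$, because the edges joining different labels involve only $x_0$. Take $\kappa=[1-D]$. For $k\ge2$, Eq.~\ref{eq:local} gives $F(x)_k=\kappa\Psi(v_k)$. At lags $k=0,1$, both $\Psi(v_k)$ and the right side of Eq.~\ref{eq:local} are continuous functions of $r$ and $x_0,\dots,x_3$. So $b_k=F(x)_k-\kappa\Psi(v_k)$ is a continuous function of $\theta$.
\end{proof}

\subsection{Products}\label{sec:products}

It remains to evaluate $F$ with a finite circuit, although $F$ acts on infinitely many lags. An \emph{input} is a process $\omega$ with values in $[-M,M]^m$. It determines a sequence $x$ through $\Pi_1\omega=\ell[x]$, and
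\begin{equation}
\sum_k|v_k|^2\le5\|x\|_2^2\le5mM^2 .
\label{eq:bound}
\end{equation}
In a \emph{circuit with input}, the gates may also read $\omega_s$ for $|s-t|\le2$.

Consider a rule that assigns a real process $W(\omega)$ to every input. We call it \emph{computable} if, for every $\tau>0$, there are a circuit with input, an $\epsilon>0$ and a linear combination $\hat W_t$ of the variables $g^j_t$ such that $\|\hat W-W(\omega)\|\le\tau$ for every input and every $\epsilon$-solution. Numbers count as constant processes.

\begin{lemma}\label{lem:compute}
All coordinates of $\theta$ and of $\ell[(\Psi(v_k))_k]$ are computable.
\end{lemma}

\begin{proof}
\emph{Closure.} Linear combinations of computable rules are computable, by running circuits side by side. So are their $L^2$ limits, if the convergence is uniform in the input.

Suppose that $W=(W^1,\dots,W^d)$ is computable and that each of its moments is bounded uniformly in the input. Then $\Pi_0f(W)$ and $\Pi_1f(W)$ are computable for every polynomial $f$. To see this, multiply $f$ by a smooth cutoff on a large ball. The moment bounds give a bounded Lipschitz function $H$ with $\|H(W)-f(W)\|\le\tau/3$ for all inputs. Compute $W$ accurately enough that $\|H(\hat W)-H(W)\|\le\tau/3$, add a gate for $H(\hat W)$, and require $\epsilon\le\tau/3$.

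By Hoeffding's inequality, linear processes $\ell[a]$ with bounded $\|a\|_2$ satisfy these moment bounds.

\emph{Polynomials.} Let $a:\cE^{5m}\to\cE$ be a polynomial map with $a(0)=0$. Write $a_k=a(v_k)$, so that $\|(a_k)\|_2$ is uniformly bounded by Eq.~\ref{eq:bound}. Call $a$ \emph{available} if $\ell[(a_k)]$, abbreviated $\ell[a]$, is computable. The $5m$ coordinate maps are available, because applying $\Pi_1$ to $\omega_{t+j}$ at time $t$ gives the coefficients $x_{k+j}$. Here we use that $\omega$ is independent of future observations.

For a function $w$ of $X$, let $\langle w\rangle$ be its mean and $w^\circ$ its projection onto $\cE$. Products of such functions are pointwise. Let $a,b,c$ be available, and put $S_{ab}=\sum_k\langle a_kb_k\rangle$. Expanding the products and using independence over time gives
\begin{align}
\Pi_0\bigl(\ell[a]\ell[b]\bigr)&=S_{ab},\label{eq:p0}\\
\Pi_1\bigl(\ell[a]\ell[b]\bigr)&=\ell[(ab)^\circ],\label{eq:p1}\\
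\Pi_1\bigl(\ell[a]\ell[b]\ell[c]-S_{ab}\ell[c]-S_{ac}\ell[b]-S_{bc}\ell[a]\bigr)
&=\ell\bigl[(abc)^\circ-\langle ab\rangle c-\langle ac\rangle b-\langle bc\rangle a\bigr].\label{eq:p2}
\end{align}
In Eq.~\ref{eq:p2}, a term of the triple product contributes at lag $k$ only if all three factors have lag $k$, or if one has lag $k$ and the other two share a different lag. By closure, all three right sides are computable.

In case (a), $(\alpha\xi\cdot\beta\xi)^\circ=\alpha\beta\langle\xi^3\rangle\xi$ with $\langle\xi^3\rangle\ne0$. By Eq.~\ref{eq:p1}, every polynomial map without constant term is available.

In case (b), $w^\circ=w-\langle w\rangle$. Two applications of Eq.~\ref{eq:p1} show that
\[
((ab)^\circ c)^\circ=(abc)^\circ-\langle ab\rangle c
\]
is available. Add the three cyclic versions of this map and subtract the map on the right of Eq.~\ref{eq:p2}. The result is $2(abc)^\circ$. Consequently $\langle ab\rangle c$ is available too.

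Now let $w$ be a nonempty product of coordinate maps. We claim that $w^\circ$ is available and that multiplication by $\langle w\rangle$ preserves availability. This is clear for a single factor. It passes from $w$ to $wa$, for a coordinate map $a$, because
\[
\langle wa\rangle=\langle w^\circ a\rangle,\qquad (wa)^\circ=(w^\circ a)^\circ+\langle w\rangle a .
\]
So all maps $\langle w_1\rangle\cdots\langle w_d\rangle w_0^\circ$, with the $w_i$ such products, are available.

These maps span the equivariant polynomial maps. Indeed, view $v$ as a table with one row per symbol, and extend a given map to all tables by centering their columns. Its value at a symbol is a polynomial in the table that is symmetric in the other rows. Over $\R$, polynomials symmetric in a set of rows are generated by the sums of monomials over those rows \citep[Ch.~II]{Weyl}. A sum over the other rows is the sum over all rows minus the term of the given row. Centering the resulting expression gives the stated form.

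In both cases, then, every equivariant polynomial map without constant term is available. If $f$ is an invariant homogeneous polynomial of degree $d\ge2$, its gradient is equivariant and $f(v)=\langle v,\nabla f(v)\rangle/d$. By Eq.~\ref{eq:p0}, $\sum_kf(v_k)$ is computable.

\emph{Continuous functions.} The maps $\Psi(v)/|v|^2$ and $\Theta(v)/|v|^2$, set to zero at the origin, are continuous. Approximate them within $\tau$ by polynomials on the ball $|v|^2\le5mM^2$, average over $G$, and multiply by $|v|^2$. The resulting polynomials have the required symmetries and no terms of degree below two. By Eq.~\ref{eq:bound}, their errors summed over all lags are at most $5mM^2\tau$. Hence $\ell[(\Psi(v_k))_k]$ and $\sum_k\Theta(v_k)$ are computable.

Finally, the coordinates of $x_0,\dots,x_3$ are $\Pi_0(\omega^i_t\,\xi'(X_{t-k}))$, where $k\le3$ and $\xi'$ runs over an orthonormal basis of $\cE$. Each needs one gate.
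\end{proof}

\subsection{Feedback}\label{sec:feedback}

\begin{proof}[Proof of Theorem~\ref{thm:no}]
Write $V=\ell[(\Psi(v_k))_k]$. By Lemma~\ref{lem:map}(iii),
\begin{equation}
\ell[F(x)]_t=\kappa(\theta)V_t+b_0(\theta)(X_t)+b_1(\theta)(X_{t-1}).
\label{eq:ideal}
\end{equation}
By Eq.~\ref{eq:bound}, $\theta$ stays in a fixed box for all inputs. Clipping the arguments of $\kappa,b_0,b_1$ to that box makes these functions bounded and uniformly continuous without changing Eq.~\ref{eq:ideal}.

By Lemma~\ref{lem:compute}, there are a circuit with input and an $\epsilon>0$ whose $\epsilon$-solutions provide estimates $\hat\theta$ and $\hat V$ with errors at most $\tau$. Insert the estimates into the right side of Eq.~\ref{eq:ideal} and clip the result to $[-M,M]^m$. This defines a function $\Omega(g_t,X_t,X_{t-1})$.

As $\tau\to0$, the errors in $\kappa(\hat\theta)$ and $b_k(\hat\theta)$ tend to zero in $L^4$, uniformly over inputs and solutions. The fourth moment of $V$ is uniformly bounded, and
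\[
\kappa(\hat\theta)\hat V-\kappa(\theta)V=\kappa(\hat\theta)(\hat V-V)+\bigl(\kappa(\hat\theta)-\kappa(\theta)\bigr)V .
\]
By Lemma~\ref{lem:map}(i), clipping cannot increase the error. We can therefore fix $\tau$, and with it the circuit and $\epsilon$, so that every input and every $\epsilon$-solution satisfy
\begin{equation}
\|\Omega-\ell[F(x)]\|\le\epsilon_0 .
\label{eq:close}
\end{equation}

Now substitute $\omega_t=\Omega(g_t,X_t,X_{t-1})$ in all gates. The result is a circuit without input, whose gates read only times within three steps of $t$. Suppose that it has an $\epsilon$-solution $g$. Then $\omega$ is an input, and $g$ is an $\epsilon$-solution of the original circuit for that input. Applying $\Pi_1$ in Eq.~\ref{eq:close} gives $\|x-F(x)\|_2\le\epsilon_0$, contradicting Lemma~\ref{lem:map}(ii).

The closed circuit thus has no $\epsilon$-solution. The game that Lemma~\ref{lem:game} assigns to it has no stationary $\varepsilon$-equilibrium.
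\end{proof}

\subsection{Independent and common observations}

\begin{proof}[Proof of Theorem~\ref{thm:yes}]
For fixed history lengths, each average reward is continuous in both policy tables and linear in the agent's own. By Kakutani's theorem there is a pair of tables that are best responses to each other within those lengths. If $\rho=0$, the other agent's observations and actions are independent of all observations of agent $i$. Then $\bar R^i$ depends only on the last $L+1$ observations, and the pair obtained for $h=L+1$ has zero regret.

If $\rho=1$, both agents can compute the same nonconstant bit $C_t$ from their observations. Call $t$ a \emph{marker} if $(C_{t-n},\dots,C_t)=(0,\dots,0,1)$. The observations after a marker are independent of the past, and they alone determine the later markers. The \emph{age} of $t$ is its distance to the last marker strictly before it. Call $t$ \emph{good} if the times $t-L,\dots,t+L$ all have the same last marker and have ages at most $H$.

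Consider a finite game on the $H$ observation pairs that follow a marker, with one player $(i,j)$ for every agent $i$ and age $j\le H$. This player sees agent $i$'s first $j$ observations and chooses its action at step $j$. It receives the reward of that action if step $j$ has age $j$ and is good, and zero otherwise. Take a mixed Nash equilibrium of this game.

Let agent $i$ act as player $(i,j)$ at age $j\le H$ and take a fixed action at greater ages. This is an $(H+n+1)$-history policy. It has zero regret for the rewards counted only at good times, since observations from before the marker carry no information about those rewards. Its true regret is therefore at most the probability that $t$ is not good, which is bounded by
\[
2L\,\Pr(C_0=0)^n+\Pr(\text{no marker in $H-L$ consecutive steps}).
\]
Choose $n$ large and then $H$ large.
\end{proof}

The same argument works for every $\pi$ if the agents share a clock, with the multiples of a large number as markers.

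\section{Applications}

\subsection{Noisy binary state}

\paragraph{Environment description.}
A hidden state is drawn at each step and equals $1$ with probability $\mu\in(0,1)$ and $0$ otherwise. Each agent $i$ independently sees the wrong value with probability $\nu_i\in[0,1/2)$. In the terminology of Ref.~\citep{BM}, uncertainty is homogeneous if $\nu_1=\nu_2$ and heterogeneous if only one agent is affected.

\paragraph{Results.}
For binary observations the two theorems give an exact criterion.

\begin{corollary}
Suppose that both observations are binary and at least one is not uniformly distributed. If they are independent or determine each other, every game has finite-history $\varepsilon$-equilibria for all $\varepsilon>0$. Otherwise some game has no stationary $\varepsilon$-equilibrium for some $\varepsilon>0$.
\end{corollary}

\begin{proof}
The first case is $\rho\in\{0,1\}$. In the second, name the agents so that $X$ is not uniform. Then $\cE$ is spanned by the standardized $X$, whose third moment is nonzero. Theorem~\ref{thm:no}(a) applies.
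\end{proof}

Thus, for $\mu\ne1/2$, finite histories suffice in every game exactly when $\nu_1=\nu_2=0$. The guarantee is lost at every positive noise level in the stated range, whether homogeneous or heterogeneous.

\subsection{Symmetric noise}

\paragraph{Environment description.}
The hidden state is drawn uniformly from $Q$ values at each step. Each agent $i$ independently sees it correctly with probability $1-\nu_i$ and otherwise sees a uniformly chosen wrong value. We assume $0\le\nu_i<1-1/Q$ and $\nu_1+\nu_2>0$.

\paragraph{Results.}
A bias is not necessary for the failure.

\begin{corollary}
In this environment, if $Q$ is not a prime power, some game has no stationary $\varepsilon$-equilibrium for some $\varepsilon>0$.
\end{corollary}

\begin{proof}
Agent $i$'s noise multiplies every function of mean zero by $1-\nu_iQ/(Q-1)$. So $\cE$ contains all such functions, and $\rho$ is the product of the two factors, which lies in $(0,1)$. Theorem~\ref{thm:no}(b) applies.
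\end{proof}

\subsection{Generic sensors}

\paragraph{Environment description.}
We fix two finite alphabets, each with at least two symbols, and let $\pi$ range over all joint laws.

\paragraph{Results.}
The observation laws on which finite histories always suffice are exceptional.

\begin{corollary}
For an open set of laws $\pi$ of full Lebesgue measure, some game has no stationary $\varepsilon$-equilibrium for some $\varepsilon>0$.
\end{corollary}

\begin{proof}
Laws with full support have $\rho<1$. Among them, the set where $\rho>0$ and condition (a) holds is open and semialgebraic. A semialgebraic set with empty interior has measure zero, so it suffices to prove density. For binary $X$, perturb $\pi$ so that $X$ is biased and not independent of $Y$.

For larger alphabets, use the singular value decomposition
\[
\pi(x,y)=\pi(x)\pi(y)\Bigl(1+\sum_j\rho_j\,\xi_j(x)\chi_j(y)\Bigr),\qquad \rho_1\ge\rho_2\ge\dots\ge0,
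\]
with orthonormal systems $(\xi_j)$ and $(\chi_j)$ of mean zero. A slight increase of $\rho_1$ makes it positive and simple. The cubic $v\mapsto\E\,v(X)^3$ is not identically zero on functions of mean zero, as the centered indicator of a symbol of probability below $1/2$ shows. An arbitrarily small rotation of the system $(\xi_j)$ within those functions therefore makes $\E\,\xi_1(X)^3\ne0$. Both changes preserve positivity and the marginals.
\end{proof}

\subsection{Learning and costly memory}

\paragraph{Environment description.}
We take a game and an $\varepsilon$ from Theorem~\ref{thm:no}. First, the agents follow the learning dynamics of Ref.~\citep{BM} with Boltzmann policies on fixed histories of their own observations and actions. Second, each agent $i$ chooses a length $h_i$ together with an $h_i$-history policy and pays $ch_i$ per step. Such a configuration is \emph{stable} if neither agent can raise its net average reward by choosing differently.

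\paragraph{Results.}
Neither tuning the learners nor letting them choose their memory produces an equilibrium.

\begin{corollary}
In this game:
\begin{itemize}
\item[(i)] For all history lengths, learning rates, discount factors and finite intensities of choice, and at every step of the learning dynamics, one agent could gain more than $\varepsilon$ by switching to some finite-history policy.
\item[(ii)] If $0<c\le\varepsilon/6$, no configuration is stable.
\end{itemize}
\end{corollary}

\begin{proof}
Every joint policy in (i) is stationary, so one regret exceeds $\varepsilon$. For (ii), recall that $h_{-i}+3$ observations allow an exact best response. Since memory is costly, a stable configuration has $h_i\le h_{-i}+3$ for both agents. One agent has regret above $\varepsilon$. It can remove this regret with $h_{-i}+3\le h_i+6$ observations, at an extra cost of at most $6c\le\varepsilon$.
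\end{proof}

\section{Discussion}

We asked whether longer histories eventually remove the limitations of partially observant agents. With two agents and no shared clock they need not, for almost any joint law of the observations. The environment in our examples forgets its state within seven steps. Against any finite-history opponent, an agent can act optimally by remembering three observations more than the opponent does. What fails is that both agents do nearly this well at once.

Private noise has a specific role. A common random signal lets the agents discard their memories at the same moment. Under private noise with $\rho<1$, repeated forecasting instead filters a policy down to its mean and its linear part, and the rewards can then place inconsistent demands on that part.

The counterexamples are built for a given observation law. Their action sets are large, and we have not estimated $\varepsilon$. They persist under small changes of the functions $R^i$, since a change of size $\eta$ moves each regret by at most $2\eta$. We do not claim that typical rewards behave in this way.

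\paragraph{Potential applications.}
For multiagent learning, the results show that fast forgetting by the environment cannot by itself justify finite-history approximations of stationary equilibria. A guarantee needs further structure, and Theorem~\ref{thm:yes} shows that one shared random bit per step provides it in our class of games. For cognitive ecology, the costly-memory example gives a setting in which the pressure to change memory length never ceases, although the physical environment has no long-term structure to remember.

\paragraph{Future directions.}
Our classification is incomplete. In particular, symmetric noise on a prime power $Q$ of equally likely states remains open, including the unbiased binary noise of Ref.~\citep{BM}. There every nonzero vector has a permutation orbit whose size is divisible by the prime, so the signs in Lemma~\ref{lem:map} cannot sum to one. We do not know whether this arithmetic obstacle reflects an existence theorem. It also remains to treat histories that contain rewards or the other agent's actions, through which agents might build the shared clock that their observations do not provide.

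\end{document}
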